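# Optimal classical shadows from entangled measurements, and a sharp threshold at half density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ippoliti showed that measurements in GHZ bases learn a Pauli operator of weight $k$ at cost $\sim(3/2)^k$ instead of $3^k$, provided the operator exactly fills blocks chosen in advance. We remove this restriction and prove lower bounds for all single-copy measurements. For strings at unknown positions the optimal cost is $\Theta(k(3/2)^k)$, and a Kraft-type inequality governs all lengths at once. For operators with holes, a tomographically complete protocol attains the optimal exponent. Our main result locates the onset of the advantage. On $n$ qubits, with $n$ large, random Pauli measurements are exactly optimal for every weight $k\le n/2$, and are suboptimal for every $k\ge n/2+1$. This determines the threshold in the Wyderka–Gühne conjecture on sector lengths to within one qubit for all large $k$.

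## 1 Introduction

Classical shadows predict many expectation values from one set of randomized measurements [2]. The number of shots depends on the measurement bases. Random single-qubit bases have cost $3^k$ for a Pauli operator of weight $k$, and shallow random circuits lower this to about $k2^k$ for contiguous strings [3].

Ippoliti [1] found that structured entangled bases do better. Bell bases have cost $3^{k/2}$, and large GHZ bases approach $(3/2)^k$. These gains hold for *compatible* operators, whose support is a union of measurement blocks. For operators with holes, he showed that two-qubit bases help at densities above $1/2$. This leaves open whether larger entangled bases help at lower densities, and what the best cost is without compatibility.

In this work we treat both questions for arbitrary single-copy measurements. Section 2 shows that an unknown position costs a factor $\Theta(k)$. Section 3 gives the optimal exponent for dense operators with holes. Section 4 proves the main result, Theorem 3: on large systems, no measurement improves on $3^k$ by any amount at densities up to $1/2$. The closest earlier result [5] gives this conclusion for $k$ up to about $\log_3 n$.

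### 1.1 Review

A protocol is a POVM $\{E_x\}$ on one copy of an $n$-qubit state, with any random choices included in $x$. The cost $\|P\|_{\rm sh}^2$ of a Pauli operator $P$ is the least worst-case second moment of an unbiased estimator $g(x)$ of $\langle P\rangle$. Estimating $M$ operators of cost at most $C$ to accuracy $\epsilon$ takes $O(C\epsilon^{-2}\log M)$ shots [2].

A stabilizer basis *hits* $P$ if $P$ is diagonal in it. If a random basis hits $P$ with probability $\lambda$, then $\|P\|_{\rm sh}^2\le1/\lambda$. The GHZ state on $b\ge1$ qubits has at least $2^{b-1}$ stabilizers of full support. After random single-qubit Clifford gates, its basis therefore hits each fully supported operator with probability [1]

$$\lambda\ge\tfrac12(2/3)^b.\tag{1}$$

Lower bounds start from a standard argument (cf. [6, Corollary 8]). Draw $\sigma_x=E_x/\operatorname{Tr}E_x$ with probability $2^{-n}\operatorname{Tr}E_x$, the outcome distribution on the maximally mixed state. Unbiasedness gives $\mathbb E[g(x)\operatorname{Tr}\sigma_xP]=1$. Apply Cauchy–Schwarz and decompose $\sigma_x$ into pure states. This gives a distribution of pure states $\psi$, independent of $P$, with

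$$\|P\|_{\rm sh}^{-2}\le\mathbb E_\psi\langle P\rangle_\psi^2.\tag{2}$$

Write $|P|$ for the weight of $P$. The *sector lengths* $A_k(\psi)=\sum_{|P|=k}\langle P\rangle_\psi^2$ sum to $2^n$. Let $C(n,k)$ be the infimum over protocols of $\max_{|P|=k}\|P\|_{\rm sh}^2$. For every stabilizer state $\phi$,

$$\frac{3^k\binom nk}{\max_\psi A_k(\psi)}\le C(n,k)\le\frac{3^k\binom nk}{A_k(\phi)}.\tag{3}$$

The left inequality follows from (2). For the right one, measure in the basis of $\phi$ after a random permutation and random single-qubit Cliffords.

Our lower bounds for a fixed weight or shape also apply to adaptive strategies. By [7, Theorem 3], estimating a set $\mathcal A$ of Paulis without quantum memory takes $\Omega(\epsilon^{-2}/\delta)$ copies whenever $\max_\psi\mathbb E_{P\in\mathcal A}\langle P\rangle^2_\psi\le\delta$.

## 2 Sliding GHZ shadows

### 2.1 Protocol

Place the qubits on $\{1,\dots,N\}^d$. A *shape* $L$ is a list of $d$ side lengths, each at most $N/2$, and $k_L$ is its volume. In each shot:

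1. Choose a shape $L$ with some probability $\mu_L$.
2. Tile the lattice by boxes of that shape, with a uniformly random offset.
3. Apply random single-qubit Cliffords and measure each tile in its GHZ basis.

Random offsets were used in [1, 8]. The new point is that they cannot be improved by more than a constant.

### 2.2 Sample complexity

Call numbers $c_L\in(0,\infty]$ *achievable* if a single protocol has $\|P\|_{\rm sh}^2\le c_L$ whenever the support of $P$ is a box of shape $L$.

**Theorem 1.** *Let $\Sigma=\sum_Lk_L(3/2)^{k_L}/c_L$. The numbers $c_L$ are achievable if $\Sigma\le1/2$, and only if $\Sigma\le16^d$.*

For a family $\mathcal F$ of supports, define

$$\|X\|_{\mathcal F}^2=\sum_{\operatorname{supp}P\in\mathcal F}2^{-|P|}|\operatorname{Tr}PX|^2,\qquad M(\mathcal F)=\max_{\psi,\phi}\big\||\psi\rangle\langle\phi|\big\|_{\mathcal F}^2,$$

where $\psi,\phi$ are unit vectors. The singular value decomposition gives $\|X\|_{\mathcal F}^2\le M(\mathcal F)\|X\|_1^2$. For a site $i$, define the families $\mathcal F_0=\{S\in\mathcal F:i\notin S\}$ and $\mathcal F_1=\{S\setminus i:i\in S\in\mathcal F\}$ on the other sites.

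**Lemma 1.** $M(\mathcal F)\le\max\{4M(\mathcal F_0),M(\mathcal F_1)\}$.

*Proof.* Let $X=|\psi\rangle\langle\phi|$ and $X_O=\operatorname{Tr}_i(O_iX)$. Then

$$\|X\|_{\mathcal F}^2=\|X_I\|_{\mathcal F_0}^2+\tfrac12\sum_{\alpha=x,y,z}\|X_{\sigma^\alpha}\|_{\mathcal F_1}^2.$$

Let $r,r'$ be the Bloch vectors of $\psi,\phi$ at site $i$, and put $\tau=(1+r\cdot r')/2\in[0,1]$. The operator $X_I$ has rank at most two and $\|X_I\|_2^2=\tau$. So the first term is at most $2\tau M(\mathcal F_0)$.

As $u$ runs over the six Pauli eigenstates, $|u^\perp\rangle\langle u|$ runs over the matrices $(\sigma^\beta\pm i\sigma^\gamma)/2$, up to phases. Each $X_{|u^\perp\rangle\langle u|}$ has rank at most one. The parallelogram law gives

$$\sum_\alpha\|X_{\sigma^\alpha}\|_{\mathcal F_1}^2=\sum_u\|X_{|u^\perp\rangle\langle u|}\|_{\mathcal F_1}^2\le M(\mathcal F_1)\sum_{\alpha,\pm}\frac{(1\pm r_\alpha)(1\mp r'_\alpha)}4=(2-\tau)M(\mathcal F_1).$$

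Hence $\|X\|_{\mathcal F}^2\le\frac\tau2\cdot4M(\mathcal F_0)+(1-\frac\tau2)M(\mathcal F_1)$. ∎

*Proof of Theorem 1.* If $\Sigma\le1/2$, choose $\mu_L\ge2k_L(3/2)^{k_L}/c_L$. A given box is a tile with probability at least $\mu_L/k_L$, so (1) gives cost at most $c_L$.

Conversely, let $\mathcal F$ be the family of boxes containing the central site. It has $k_L$ members of shape $L$. A member can be identified by testing sites outward along each of the $2d$ half-axes, stopping at the first site outside the box. Apply Lemma 1 at each test. Every branch collects at most $2d$ factors of 4 and ends with at most one set, for which $M\le1$ by Parseval's identity. Thus $M(\mathcal F)\le16^d$. Multiplying (2) by $2^{-|P|}$ and summing over $\operatorname{supp}P\in\mathcal F$ gives $\Sigma\le M(\mathcal F)$. ∎

### 2.3 Some use cases

**Strings of one length.** On a chain with $k$ fixed, one half-axis identifies the interval. The optimal cost is therefore between $\frac k4(3/2)^k$ and $2k(3/2)^k$.

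**Strings of all lengths.** One protocol has cost $O(k^2\log^2(k+1)(3/2)^k)$ for all $k$ simultaneously. It is tomographically complete because $\mu_1>0$. No protocol attains $O(k^2\log(k+1)(3/2)^k)$ uniformly in $N$, since $\sum_k1/(k\log(k+1))$ diverges.

## 3 Operators with holes

A GHZ basis loses its advantage when one site of the block carries the identity. Dilution repairs this. Each qubit joins a set $G$ independently with probability $\theta$. After random single-qubit Cliffords, measure $G$ in its GHZ basis and the other qubits individually.

Summing (1) over the sets $G\subseteq\operatorname{supp}P$, we see that an operator of weight $k$ is hit with probability

$$\lambda\ge\frac12(1-\theta)^{n-k}\Big(\frac{2\theta}3+\frac{1-\theta}3\Big)^k=\frac12(1-\theta)^{n-k}\Big(\frac{1+\theta}3\Big)^k.\tag{4}$$

The protocol is tomographically complete for $\theta<1$. Running it separately on blocks loses at most a factor 2 per block in (4).

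**Theorem 2.** *Let $D(n,k)=3^k\binom nk2^{-n}$. For all $n/2\le k\le n$,*

$$D(n,k)\le C(n,k)\le6\sqrt{n-k+1}\,D(n,k).$$

*Proof.* The lower bound follows from (3) and $A_k\le2^n$. With $\theta=2k/n-1$, Eq. (4) gives cost at most $2\cdot3^k2^{nh(k/n)-n}$, where $h$ is the binary entropy. This suffices for $k=n$. For $k<n$, use the standard bound $2^{nh(k/n)}\le\sqrt{8k(n-k)/n}\,\binom nk$. ∎

In particular, a fixed number $m$ of holes at unknown positions has optimal cost $\Theta(n^m(3/2)^n)$.

## 4 The threshold at half density

**Theorem 3.** *There is an absolute constant $n_*$ such that the following hold for $n\ge n_*$.*

*(i) If $k\le n/2$, then $A_k\le\binom nk$ for every state, and $C(n,k)=3^k$.*

*(ii) If $k\ge n/2+1$, then $C(n,k)<3^k$.*

*(iii) If $n/2\le k\le0.51n$, then $C(n,k)=\Theta(\sqrt n\,D(n,k))$. If also $k-n/2=o(n)$, then $C(n,k)=(1+o(1))\sqrt{\pi n/2}\,D(n,k)$.*

Part (ii) holds for every $n$. One Bell pair, with the other qubits in $|0\rangle$, has

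$$A_k=\binom nk+2\left[\binom{n-2}{k-2}-\binom{n-2}{k-1}\right],$$

which exceeds $\binom nk$ when $2k>n+1$.

For the other parts, we write $A_k$ as a contour integral and show that it is controlled by two distributions of singlet counts. This gives (iii). At $n=2k$ it also forces any counterexample to (i) to lie very near a state $\alpha|0^n\rangle+\beta|1^n\rangle$, where perturbation theory excludes it.

Below, $\psi$ is pure, $n$ is large, and implied constants are absolute.

### 4.1 A contour formula

Take two $n$-qubit registers and put $W_i=\sum_\alpha\sigma_i^\alpha\otimes\sigma_i^\alpha$. This operator equals $1$ on the triplet and $-3$ on the singlet of pair $i$. The spin-flipped state $\tilde\psi=(\sigma^y)^{\otimes n}\bar\psi$ satisfies $\langle P\rangle_{\tilde\psi}=(-1)^{|P|}\langle P\rangle_\psi$.

Let $p_j$ and $q_j$ be the probabilities of exactly $j$ singlets in $\psi\otimes\psi$ and $\psi\otimes\tilde\psi$, respectively. These are Rains's enumerators [9] in their two-copy form [10]. Exchange symmetry gives $p_j=0$ for odd $j$.

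Set $B(w)=\sum_lA_lw^{n-l}$. Evaluating $\prod_i(w+W_i)$ in the two states gives

$$B(w)=\sum_jp_j(w+1)^{n-j}(w-3)^j,\qquad(-1)^nB(-w)=\sum_jq_j(w+1)^{n-j}(w-3)^j.\tag{5}$$

Since $|w-3|\le|w+1|$ for $\operatorname{Re}w\ge1$, these formulas control $B$ outside the strip $|\operatorname{Re}w|<1$. The next lemma lets us cross the strip.

**Lemma 2.** *If $|w|=\sqrt2$ and $|\operatorname{Re}w|\le1$, then $|B(w)|\le2^ne^{0.167n}$.*

*Proof.* On $\Omega=\{|\operatorname{Re}w|<1,\ |w|>1\}$ consider the harmonic function

$$g(w)=\tfrac{13}{36}\ln|w|-\tfrac1{36}\operatorname{Re}(w^2-w^{-2}).$$

We claim that $|B|\le2^ne^{ng}$ on $\partial\Omega$. On the unit circle, $g=0$ and $|B|\le\sum_lA_l=2^n$. On the lines $\operatorname{Re}w=\pm1$, put $u=|w|^2\ge1$. There (5) gives $|B|\le(u+3)^{n/2}$, so we need

$$\Delta(u):=\tfrac{13}{72}\ln u+\tfrac1{36}(u-2)(1-u^{-2})-\tfrac12\ln\tfrac{u+3}4\ge0.$$

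This holds because $\Delta(1)=0$ and

$$72u^3(u+3)\Delta'(u)=(u-1)\big[(u-4)^2(2u+1)+2u+8\big]\ge0.$$

The function $\ln|B|-n\ln2-ng$ is subharmonic and tends to $-\infty$ at infinity in $\Omega$. By the maximum principle it is nonpositive on $\Omega$. Finally, $g\le\frac{13}{72}\ln2+\frac1{24}<0.167$ when $|w|=\sqrt2$. ∎

Assume $n/2\le k\le0.51n$ and put $m=n-k$. Integrate $B(w)w^{-m-1}$ around the contour formed by the segments $\pm1+iy$, $|y|\le1$, and the two arcs in Lemma 2. On the arcs, $|w|^{-m}\le e^{-0.169n}$. Using (5) on the segments, we obtain

$$A_k=\sum_j\big(p_j+(-1)^kq_j\big)\Lambda_j+O(2^ne^{-n/500}),\tag{6}$$

where

$$\Lambda_j=\frac1{2\pi i}\int_{1-i}^{1+i}\frac{(w+1)^{n-j}(w-3)^j}{w^{m+1}}\,dw.$$

For every $j$,

$$|\Lambda_j|\le\Lambda:=\frac{2^n}{2\pi}\int_{-1}^1(1+y^2/4)^{n/2}(1+y^2)^{-m/2}dy.\tag{7}$$

The inequality $\ln(1+y^2)\ge y^2\ln2$ bounds this integrand by $e^{-0.04ny^2}$. Hence $\Lambda=O(2^n/\sqrt n)$. If $m/n\to1/2$, dominated convergence gives $\Lambda\sim2^n\sqrt{2/(\pi n)}$.

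**Lemma 3.** *Suppose $s=k-n/2=o(n)$, and put $t=\max\{n^{3/4},8s\}$. For $j>t$ we have $\Lambda_j=O(2^ne^{-\sqrt n/4})$. For $j\le t$ we have $\Lambda_j=K_j+O(1.9^n)$, where $K_j$ is the coefficient of $x^k$ in $(1+x)^{n-j}(1-3x)^j$.*

*Proof.* Let $j>t$. Shift the segment to $\operatorname{Re}w=1+\delta$, where $\delta=t/n$. The two horizontal connectors contribute $O(1.9^n)$, since $\sqrt5/2^{1/4}<1.9$.

On the shifted segment, the estimate following (7) shows that $|w+1|^n|w|^{-m}$ is largest on the real axis. Its value there is at most $2^ne^{n\delta^2/8+s\delta}$. Moreover,

$$\frac{|w-3|^2}{|w+1|^2}=1-\frac{8\delta}{|w+1|^2}\le e^{-\delta}.$$

The integrand is therefore at most $2^ne^{n\delta^2/8+s\delta-t\delta/2}\le2^ne^{-t^2/(4n)}$.

Now let $j\le t$. Close the original segment along $|w|=\sqrt2$, $\operatorname{Re}w\le1$. The closed integral is $K_j$. On the added arc the integrand is at most $5^t5^{n/2}2^{-m/2}=O(1.9^n)$. ∎

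### 4.2 The two singlet distributions

Equation (6) contains two probability distributions, so bounding them separately would lose a factor 2. We show that their combined mass $r_j=p_j+q_j$ at small $j$ is essentially at most one.

**Lemma 4.** *For $0\le t\le n$,*

$$\sum_{j\le t}r_j\le1+O\big((t/n)^{100}+n^{-50}\big).\tag{8}$$

*Moreover, for an absolute constant $c>0$,*

$$1-A_2\Big/\binom n2\le c(1-r_0)+O(n^{-50}).\tag{9}$$

*Proof.* Let $x_1,\dots,x_n$ consist of $j$ twos and $n-j$ zeros. For a fixed polynomial $F$, define $F[j]$ by the linear substitution

$$x^l\longmapsto e_l(x_1,\dots,x_n)\Big/\binom nl,$$

where $e_l$ is the elementary symmetric polynomial. This substitution sends $(a+bx)^l$ to $e_l(a+bx_1,\dots,a+bx_n)/\binom nl$.

The operator $\xi_i=(1-W_i)/2$ is twice the singlet projector. Replacing the second copy of $\psi$ by $\tilde\psi$ has the same effect on expectations as replacing every $\xi_i$ by $1-\xi_i$. Consequently

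$$\sum_jr_jF[j]=\sum_jp_j\big(F(x)+F(1-x)\big)[j].\tag{10}$$

Put $x_0=2j/n$ and $u=|1-x_0|$. The numbers $x_i-x_0$ are bounded and sum to zero. Newton's identities therefore give $(x-x_0)^l[j]=O(n^{-l/2})$ for fixed $l$. If $(1-x)^{100}$ divides $F$, Taylor expansion at $x_0$ and Young's inequality yield

$$|F[j]-F(x_0)|=O\Big(\sum_{l=1}^{100}u^{100-l}n^{-l/2}\Big)\le\tfrac12u^{100}+O(n^{-50}).\tag{11}$$

We apply this to the polynomial, familiar from Daubechies's wavelets,

$$\Phi(x)=(1-x)^{100}\sum_{l=0}^{99}\binom{99+l}lx^l.$$

On $[0,1]$ it is the probability that a coin with heads probability $x$ shows 100 tails before 100 heads. Hence $\Phi(x)+\Phi(1-x)=1$, and (10) gives $\sum_jr_j\Phi[j]=1$.

By (11), $\Phi[j]\ge\frac12u^{100}-O(n^{-50})$. Since $x^{100}$ divides $1-\Phi$, we also have $\Phi[j]=1+O((j/n)^{100})$. These facts prove (8).

Next take $\Psi=x(1-x)\Phi$. Then $\Psi(x)+\Psi(1-x)=\frac14[1-(1-2x)^2]$. As $1-2\xi_i=W_i$, Eq. (10) gives

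$$4\sum_jr_j\Psi[j]=1-A_2\Big/\binom n2.$$

We have $\Psi[0]=0$, and (11) gives $4|\Psi[j]|\le c\,\Phi[j]+O(n^{-50})$. Since $\sum_{j\ge1}r_j\Phi[j]=1-r_0$, Eq. (9) follows. ∎

*Proof of Theorem 3(iii).* Equations (6) and (7) give $A_k=O(2^n/\sqrt n)$. With (3) and Theorem 2, this proves the first claim.

If $s=o(n)$, Lemma 3 and (8) improve the bound to $A_k\le(1+o(1))2^n\sqrt{2/(\pi n)}$. To attain it, take $2s$ Bell pairs and $n-4s$ qubits in $|0\rangle$. The weight of a uniformly random stabilizer has mean $k$. It is the sum of a $\mathrm{Bin}(n-4s,\frac12)$ variable and an independent variable of variance $o(n)$. By the de Moivre–Laplace theorem it equals $k$ with probability $(1+o(1))\sqrt{2/(\pi n)}$. ∎

### 4.3 Structure of a possible counterexample

**Lemma 5.** *If $n=2k$ and $A_k\ge\binom nk$, then $A_2\ge(1-O(n^{-24}))\binom n2$.*

*Proof.* The polynomials $G_j=(1+x)^{n-j}(3x-1)^j$ satisfy

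$$(n-j)G_{j+1}+3jG_{j-1}=4xG_j'-(n+2j)G_j.$$

Put $\ell_j=(-1)^jK_j/\binom nk$. Taking coefficients of $x^k$ gives $\ell_0=\ell_1=1$ and

$$\ell_{j+1}=\ell_j-\frac j{n-j}(\ell_j+3\ell_{j-1}).$$

By induction, $\ell_j/2\le\ell_{j+1}\le\ell_j$ for $j\le n/15$. Thus $0<\ell_j\le\ell_2\le1-4/n$ for $2\le j\le t=n^{3/4}$.

Let $R=\sum_{2\le j\le t}r_j$, and recall that $p_1=0$. Equation (6) with Lemma 3, and then (8), give

$$1\le p_0+(-1)^k(q_0-q_1)+(1-4/n)R+O(n^{-25}),\tag{12}$$

$$p_0+q_0+q_1+R\le1+O(n^{-25}).$$

Together these imply $R=O(n^{-24})$. They also imply $q_1=O(n^{-25})$ for even $k$, and $q_0=O(n^{-25})$ for odd $k$.

In the odd case we still need to bound $q_1$. Let $S_i$ swap pair $i$. Then

$$\sum_jq_j(-\tfrac12)^j=\Big\langle\prod_i\big(\tfrac14+\tfrac34S_i\big)\Big\rangle_{\psi\otimes\tilde\psi}\ge0,$$

because each product of swaps evaluates to the overlap of two reduced density matrices. Hence $q_1\le2q_0+R+2^{1-t}$.

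So $q_1=O(n^{-24})$ for either parity. Now (12) gives $1-r_0\le O(n^{-24})$, and (9) finishes the proof. ∎

The next lemma uses the anticommuting sets with which Wyderka and Gühne bounded $A_2$ [4, Proposition 3].

**Lemma 6.** *If $A_2\ge(1-\eta)\binom n2$ with $\eta\ge0$, then in suitable local bases $\psi$ is within distance $O(n^{5/2}\sqrt\eta)$ of a state $\alpha|0^n\rangle+\beta|1^n\rangle$.*

*Proof.* Put $\varepsilon=n^2\sqrt\eta$. We may assume $\varepsilon\le1/10$. For distinct sites $i,j_x,j_y,j_z$, define

$$T_j^\alpha=\sum_\beta\langle\sigma_i^\alpha\sigma_j^\beta\rangle\sigma_j^\beta,\qquad Q=\sum_\alpha\sigma_i^\alpha T_{j_\alpha}^\alpha,\qquad v=\sum_\alpha\|T_{j_\alpha}^\alpha\|^2.$$

The three terms of $Q$ anticommute, so $Q^2=vI$. Also $\langle Q\rangle=v$, and therefore $\|Q\psi-\psi\|^2=1-v$. The mean of $v$ over the fewer than $n^4$ choices of sites is $A_2/\binom n2$. Hence $\|Q\psi-\psi\|\le\varepsilon$ for every choice.

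Fix $i$. Comparing two choices that differ in one site gives $\|(T_j^\alpha-T_{j'}^\alpha)\psi\|\le2\varepsilon$ for all $j,j'\ne i$. Some $T_j^\alpha$ has norm at least $1/2$, and each $T_j^\alpha$ is a multiple of a unitary. For this $\alpha$, the normalized operators $Z_j=T_j^\alpha/\|T_j^\alpha\|$ thus satisfy $\|(Z_j-Z_{j'})\psi\|=O(\varepsilon)$.

Use $i=1$ to define $Z_j$ for $j\ne1$, and $i=2$ to define $Z'_j$ for $j\ne2$. Both $Z_3Z_4$ and $Z'_3Z'_1$ fix $\psi$ up to $O(\varepsilon)$. Their commutator $[Z_3,Z'_3]Z_4Z'_1$ is a multiple of a unitary, so its norm is $O(\varepsilon)$. Thus $Z'_3=\pm Z_3+O(\varepsilon)$. Set $Z_1=\pm Z'_1$ with the same sign.

If all the $Z_j$ are measured, the outcomes fail to agree with probability $O(n\varepsilon^2)$. This proves the lemma. ∎

### 4.4 Exact local optimality

Let $n=2k$. On real combinations $H=\sum_{|P|=k}h_PP$, use the inner product $(H,H')=\binom nk\sum_Ph_Ph'_P$, with norm $|H|$. It is invariant under local unitaries. Put

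$$H_\psi=\binom nk^{-1}\sum_{|P|=k}\langle P\rangle_\psi P.$$

Then $(H_\psi,H)=\langle H\rangle_\psi$ and $|H_\psi|^2=A_k/\binom nk$. The operator norm is at most the Hilbert–Schmidt norm, and $2^n\le(n+1)\binom nk$. Therefore

$$\|H\|\le\sqrt{n+1}\,|H|,\qquad|H_\psi-H_\phi|\le2\sqrt{n+1}\,\|\psi-\phi\|.\tag{13}$$

**Lemma 7.** *If $|H|=1$ and some product state has $\langle H\rangle\ge1-n^{-4}$, then $H\le I$.*

*Proof.* Choose local bases in which $|0^n\rangle$ maximizes $\langle H\rangle$ among product states, and write $H_0=H_{|0^n\rangle}$. Decompose $H=aH_0+bV$, where $|V|=1$, $(H_0,V)=0$, $b\ge0$ and $a^2+b^2=1$. The case $b=0$ is immediate, so assume $b>0$. Since $a\ge1-n^{-4}$, Eq. (13) gives $b\|V\|=O(n^{-3/2})$.

*The spectrum of $H_0$.* This operator is diagonal, with an eigenvalue $\kappa_l$ on bit strings of Hamming weight $l$. We have $\kappa_0=1$, $\kappa_1=0$ and $\kappa_{n-l}=(-1)^k\kappa_l$. At $n=2k$ the Krawtchouk recurrence reads $(n-l)\kappa_{l+1}=-l\kappa_{l-1}$. It follows that

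$$|\kappa_l|\le\frac1{n-1}\quad(0<l<n),\qquad\kappa_l\le\frac3{(n-1)(n-3)}\quad(1\le l\le k).\tag{14}$$

Let $\mathcal U$ be the eigenspace with eigenvalue 1. It is spanned by $|0^n\rangle$, together with $|1^n\rangle$ when $k$ is even.

*The action of $V$.* The vector $V|0^n\rangle$ has no component of weight 0, because $(H_0,V)=0$. It has none of weight 1, by stationarity of the best product state. So it is supported on weights $2,\dots,k$.

A string $z$ of weight $l\ge1$ is reached from $0^n$ by $N_l=2^l\binom{n-l}{k-l}$ Paulis of weight $k$. Half have real matrix elements and half have imaginary ones. By Cauchy–Schwarz, $|\langle z|V|0^n\rangle|^2$ is at most $N_l/2$ times the sum of their squared coefficients in $V$. Since $N_l$ is nonincreasing in $l$,

$$\big\|V|0^n\rangle\big\|^2\le\frac{N_2}{2\binom nk}=\frac12-\frac1{2(n-1)}.$$

Up to a phase, $V|1^n\rangle$ is the spin flip of $V|0^n\rangle$. The two vectors overlap only at weight $k$, where each has squared norm at most $2^{k-1}/\binom nk$, which is exponentially small. Thus for $u\in\mathcal U$ we have $Vu\perp\mathcal U$ and

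$$\|Vu\|^2\le\Big(\frac12-\frac1{2n}\Big)\|u\|^2.\tag{15}$$

*Completing the square.* By (14), $G=I-aH_0-b\|V\|I$ is positive definite on $\mathcal U^\perp$. It is at least $1-O(n^{-3/2})$ on the strings occurring in $Vu$. For $v\in\mathcal U^\perp$,

$$\begin{aligned}\langle u+v|(I-H)|u+v\rangle&\ge(1-a)\|u\|^2-2b\operatorname{Re}\langle v|Vu\rangle+\langle v|G|v\rangle\\&\ge(1-a)\|u\|^2-b^2\langle Vu|G^{-1}|Vu\rangle.\end{aligned}$$

Here $1-a\ge b^2/2$, while (15) gives $\langle Vu|G^{-1}|Vu\rangle\le\|u\|^2/2$ for large $n$. So the expression is nonnegative. ∎

*Proof of Theorem 3(i).* First let $n=2k$ be large, and suppose $f=A_k(\psi)/\binom nk\ge1$. By Lemmas 5 and 6, $\psi$ is within $O(n^{-19/2})$ of $\phi=\alpha|0^n\rangle+\beta|1^n\rangle$ in suitable local bases. We have $H_\phi=\gamma H_0$, where $\gamma=|\alpha|^2+(-1)^k|\beta|^2\in[-1,1]$.

By (13), $|H_\psi-\gamma H_0|=O(n^{-9})$. Since $|H_\psi|=\sqrt f\ge1$, the unit vector $H=H_\psi/\sqrt f$ is within $O(n^{-9})$ of $\operatorname{sign}(\gamma)H_0$. The latter is $H_{|0^n\rangle}$ or $H_{|1^n\rangle}$, so Lemma 7 applies. It gives $\sqrt f=\langle H\rangle_\psi\le1$.

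Hence $A_k\le\binom{2k}k$ on $2k$ qubits for all $k$ at least some constant $k_0$. By convexity this holds for mixed states too. Averaging over subsystems of $2k$ qubits gives $A_k\le\binom nk$ for all $n\ge2k$, as in [4, Lemma 1].

For $k<k_0$ and $n\ge3^{k_0}$, we use the argument of [5]. The ternary tree of [11] supplies $3^k$ anticommuting Paulis of weight $k$ on $(3^k-1)/2$ qubits. Their squared expectations sum to at most 1. Averaging over permutations and local Cliffords again gives $A_k\le\binom nk$.

Finally, product states have $A_k=\binom nk$, so (3) gives $C(n,k)=3^k$. ∎

### 4.5 Typical operators

Ref. [1] also considers random Paulis in which each site is nontrivial independently with probability $\nu$. The typical cost is $\exp\mathbb E\ln\|P\|_{\rm sh}^2$.

**Corollary.** *For fixed $0<\nu<1$, the optimal typical cost is $\beta(\nu)^ne^{o(n)}$, where*

$$\beta(\nu)=\begin{cases}3^\nu,&\nu\le1/2,\\3^\nu\,2^{h(\nu)-1},&\nu\ge1/2.\end{cases}$$

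*Proof.* Equation (4) with $\theta=\max\{0,2\nu-1\}$ gives the upper bound. For the lower bound, (2) and Jensen's inequality show that the mean of $\ln\|P\|_{\rm sh}^2$ at weight $k$ is at least $\ln(3^k\binom nk/\max_\psi A_k)$. Apply Theorem 3(i) for $k\le n/2$ and $A_k\le2^n$ otherwise. The claim follows because $k/n$ concentrates at $\nu$. ∎

The base $\beta(\nu)$ is below 2 at every density except $3/4$. At high density, the two-qubit bases of [1] get below the shallow-shadow base 2 only for $\nu\gtrsim0.945$.

## 5 Discussion

### 5.1 Summary

The table lists optimal costs over all single-copy measurements, with $D=3^k\binom nk2^{-n}$.

| Operators | Optimal cost | Protocol |
|---|---|---|
| Strings or boxes of size $k$, position unknown | $\Theta(k(3/2)^k)$ | Sliding GHZ |
| Weight $k\le n/2$, with $n\ge n_*$ | Exactly $3^k$ | Random Pauli |
| Weight $n/2\le k\le n/2+o(n)$ | $(1+o(1))\sqrt{\pi n/2}\,D$ | Bell pairs and single qubits |
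| Weight $n/2\le k\le0.51n$ | $\Theta(\sqrt n\,D)$ | Diluted GHZ |
| Any weight $k\ge n/2$ | Between $D$ and $6\sqrt{n-k+1}\,D$ | Diluted GHZ |

### 5.2 Connections with prior work

**Entangled shadows.** For full support on a known block, optimality of $(3/2)^k$ beyond stabilizer measurements was already known [7], as was the exact maximum of $A_n$ [12]. Contractive unitaries give tomographically complete protocols with cost $O(k\,1.8^k)$ at unknown positions [8]. Nie et al. [6] proved that the base $1.8$ is optimal for Clifford circuits with local randomization on both sides. They also noted that it survives a fixed number of holes, while the GHZ advantage does not. Theorems 1 and 2 recover the base $3/2$ in both situations, with the optimal polynomial factors.

**Sector lengths.** Wyderka and Gühne [4] conjectured that $A_k\le\binom nk$ for all $n$ beyond some $n_0(k)$, and proved this for $k\le3$. The computation of the commutation index of weight-$k$ Paulis in [5, Proposition B.1] gives a bound on $n_0(k)$ that is exponential in $k$. Theorem 3 shows that the least threshold satisfies

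$$n_0(k)\in\{2k-1,\,2k\}\qquad\text{for all large }k.$$

Equivalently, the commutation index equals $3^{-k}$ all the way up to half density.

### 5.3 Future directions

We have not computed $n_*$, and the value produced by the proof is large. It is natural to ask whether $n\ge2k$ suffices for every $k$. The case $n=2k-1$ remains open for large $k$. The inequality fails there for $k=4$, since the six-qubit hexacode state already has $A_4=45>\binom74$. Above density $0.51$, the factor $\sqrt{n-k+1}$ between the two bounds in Theorem 2 also remains to be resolved.
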